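# Hurst Exponent Estimation with Imperfect Quantum Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

What does an unreliable readout cost when the Hurst exponent $H$ is inferred from one amplitude-encoded fractional Brownian path of length $n$? We allow $Q$ queries to the preparation, ideal gates, and adaptively chosen circuits of at most $D$ queries each. Every circuit reports one of $m$ outcomes, which is replaced by a uniformly random one with known probability $\eta\in(0,\frac12]$. For $H$ in a compact subinterval of $(0,1)$ and at fixed confidence, we determine the local minimax error up to constant factors, jointly in $n,Q,D,m$ and $\eta$.

For $D=1$ and fixed $m$ and $\eta$, root-$n$ accuracy takes of order $n^{\min(4H+1,\,2H+2)}$ preparations, against $n^{2H+1}$ for wavelet level tests with ideal readout. Protocols that see only the energy shares of the levels need $n^{4H+1}$, so level tests are rate-optimal in this setting exactly when $H\le\frac12$. With unrestricted depth the cost is $n^{H+1/2}$. The gain from coherent access is therefore more than quadratic, and it is cubic at $H=\frac12$. The lower bound rests on an information inequality for the scale of a hidden Gaussian vector under adaptive, nonlinear observation.

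## 1 Introduction

Can an ancilla that is occasionally misread report the Hurst exponent of fractional Brownian motion (fBm) as accurately as a perfect one, and is the energy of a wavelet level still the right quantity to measure?

Vidakovic [1] estimates $H$ from repeated preparations of one path by measuring the shares of energy in its finest wavelet levels. The three readouts compared there are Hadamard level tests, direct measurement of a few leading qubits, and amplitude estimation. All three read a bounded number of qubits per circuit. Root-$n$ accuracy is reached with of order $n^{2H+1}$ preparations by sampling and $n^{H+1/2}$ by amplitude estimation. These are upper bounds for ideal readout, and the effect of readout error is left as future work. The shares are of order $n^{-2H}$, and the smallest median share reported for $n=512$ is $5.1\times10^{-6}$, so even rare false counts outnumber true ones.

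We determine how well any protocol can do under this constraint. The optimal error is of order $K_*^{-1/2}$, where

$$
K_*=\min\{n,\ K_0,\ \max(K_1,K_2)\},
$$

$$
K_0=(QD)^{\frac1{2H+1}},\qquad K_1=\Big(\frac{mQD^3}{\eta}\Big)^{\frac1{4H+1}},\qquad K_2=(mQD)^{\frac1{2H+2}}. \tag{1}
$$

Each quantity is the number of coefficients in the finest level whose share can be measured as accurately as the record noise warrants. Shot noise imposes $K_0$, and false counts stop a level test at $K_1$. The limit $K_2$ belongs to a different readout, which interferes the signed coefficients with the mean of the path. That readout tolerates false counts, but it covers only about $m$ coefficients per circuit. The main result, Theorem 8, is that no adaptive protocol improves on the better of the two by more than a constant factor.

Earlier results do not give this rate. For a one-parameter pure state, a noisy measurement preceded by optimal control loses only a constant factor of Fisher information [2, 3]. Here the state carries many hidden random coefficients, and the exponent changes. Ng et al. [4] compare photon counting with homodyne detection for the spectrum of a Gaussian process under ideal detection; our two readouts are analogues of these. Dark counts are known to erode the advantage of photon counting in imaging [5, 6]. Liu and Acharya [7] treat state testing with few outcomes for nonadaptive measurements, and optimal depth–query tradeoffs for a single amplitude appear in [8, 9]. Choosing a level by balancing record noise against observation noise is familiar from Gloter and Hoffmann [10].

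Adaptivity is the main difficulty. A protocol may learn part of the record and aim later circuits at it, and in locally private estimation of a quadratic functional such interaction does improve the rate [11]. The closest tool we know is due to Lee and Wadhwa [12, Section 6.2]. They bound the information about the scale of a Gaussian vector under adaptive noisy *linear* queries, using the fact that the posterior stays Gaussian. Our outcome probabilities are nonlinear in the record, and the nonlinearity is what produces $K_1$. Lemma 7 replaces the posterior calculation by an integration by parts along a vector field chosen from the transcript.

## 2 Setting

**Record and encoding.** Let $n\ge4$ be a power of two and $B_t=B_H(t+1)$ for $0\le t<n$, where $B_H$ is standard fBm. The exponent lies in $\Theta=[H_-,H_+]$, with $0<H_-<H_+<1$. The encoded state is $\psi=B/\|B\|$, so an unknown variance would cancel. Put $X=n^{-H-1/2}B$ and $w_*=n^{-1/2}(1,\dots,1)$. Since $\operatorname{Cov}(B_H(s),B_H(t))\ge\frac12\min(s,t)^{2H}$,

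$$
\mathbb E\|X\|^2\le1,\qquad \operatorname{Var}\langle w_*,X\rangle\ge c. \tag{2}
$$

**Access model.** A unitary $\mathcal A$ satisfies $\mathcal A|0\rangle=\psi$, and nothing is promised about its other columns. A query applies $\mathcal A$ or $\mathcal A^\dagger$, always for the same record. A *run* starts from a fresh register and makes between $1$ and $D$ queries, with arbitrary ideal gates between them. A *protocol* chooses each run from the earlier reports and a random seed, and uses at most $Q\ge D$ queries in total. The lower bounds also allow controlled queries, which the upper bounds do not use.

**Readout.** A run ends in an arbitrary measurement with $m$ outcomes, where $m\ge2$ is a power of two. With known probability $\eta\in(0,\frac12]$, independently of everything else, the outcome is replaced by a uniform one. Only this report leaves the run. Each report has probability at least $1/\kappa$, where

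$$
\kappa=m/\eta .
$$

For $m=2$ this is one ancilla, misread with probability $\eta/2$.

**Share protocols.** A protocol *uses $r$ shares* if there are fixed real symmetric matrices $A_1,\dots,A_r$ such that the outcome probabilities of every run are smooth functions of the numbers $\psi^\top A_j\psi$. The three readouts of [1] are of this kind with $r\le\log_2(2n)$. This holds for every filter, with or without the mirror extension and the shift register, and under any adaptive allocation. Set

$$
K_{\rm sh}=\min\{n,K_0,K_1\}.
$$

**Conventions.** The positive constants $c$ and $C$ depend only on $\Theta$ and on displayed subscripts. Bounds written with $O_P$ are uniform in $H,n,Q,D,m,\eta$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. An estimate is clipped to the range of a monotone function before that function is inverted.

## 3 Circuits

### 3.1 Levels without Boundary Terms

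For a power of two $\ell\le n/4$, divide the record into $\ell$ blocks of length $4b$. Let $w_k$ take the values $(1,-1,-1,1)/(2\sqrt b)$ on the four quarters of block $k$ and vanish elsewhere. These Haar wavelet packets are orthonormal, are orthogonal to $w_*$, and have two vanishing moments. None of them crosses an endpoint of the record.

Let $\Pi_\ell$ project onto their span. Its range consists of the states whose lowest $\log_2b$ qubits are $|+\rangle$ and whose next two are $|-\rangle$. Write

$$
a_k=\langle w_k,\psi\rangle,\qquad a_*=\langle w_*,\psi\rangle,\qquad \sin^2\theta=\sum_ka_k^2,\quad \theta\in[0,\pi/2].
$$

For odd $q$, one preparation and $(q-1)/2$ Grover iterates use $q$ queries and produce [13]

$$
\psi'=\frac{\sin q\theta}{\sin\theta}\,\Pi_\ell\psi+\frac{\cos q\theta}{\cos\theta}\,(I-\Pi_\ell)\psi .
$$

Throughout this section the record is fixed. We are given a pilot value $\tilde\theta\in(0,1/200]$ such that $\theta\in\mathcal T=[0.99\tilde\theta,1.01\tilde\theta]$.

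### 3.2 Amplified Level Tests

A level test measures $\{\Pi_\ell,I-\Pi_\ell\}$ on $\psi'$. It reports success with probability $(1-\eta)\sin^2q\theta+1/\kappa$.

**Proposition 1 (Level tests).** For every $\delta\in(0,1)$, level tests of depth at most $D$ with $C_\delta Q$ queries in total estimate $\theta$, with probability at least $1-\delta$, to squared relative error at most

$$
C_\delta\Big(\frac1{QD\theta^2}+\frac1{\kappa QD^3\theta^4}\Big).
$$

*Proof.* Suppose first that $D\tilde\theta\le6$. Let $q$ be the largest odd integer not exceeding $\min\{D,1/(2\tilde\theta)\}$, so that $q\asymp D$. From $R=\lceil Q/D\rceil$ runs we obtain an unbiased estimate of $\sin^2q\theta$ with variance at most $4(q^2\theta^2+1/\kappa)/R$. On $\mathcal T$ the derivative of $\sin^2q\theta$ is of order $q^2\theta$. Inversion and Chebyshev's inequality give the claim.

If $D\tilde\theta>6$, we refine an interval as in iterative amplitude estimation [14]. Let $t_i=2^{i+1}/\tilde\theta$ for $0\le i\le i_*$, where $t_{i_*}\in(D/6,D/3]$. Step $i$ starts with an interval $\mathcal T_i\subset\mathcal T$ of length at most $1/(20t_i)$, and $\mathcal T_0=\mathcal T$.

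Let $\theta'$ be the centre of $\mathcal T_i$. As $q$ runs through the odd integers in $[t_i,3t_i]$, the number $q\theta'$ crosses a range longer than $\pi/2$ in steps shorter than $0.011$. Choose $q$ so that $q\theta'$ is within $0.011$ of an odd multiple of $\pi/4$. Then $|\sin2q\theta|\ge\frac12$ throughout $\mathcal T_i$. By Hoeffding's inequality, $R$ runs locate a point $\theta\in\mathcal T_i$ within $Ct_i^{-1}\sqrt{\log(2/\delta')/R}$, except with probability $\delta'$.

For $i<i_*$, taking $R$ of order $i_*-i+\log(2/\delta)$ yields the next interval with failure probability $\delta2^{i-i_*-1}$. These steps use $C_\delta D$ queries together. At the last step, $R=\lceil Q/D\rceil$ and $\delta'=\delta/2$ give the error $C_\delta(QD)^{-1/2}$. ∎

### 3.3 Interference Tests

Let $g=\min(m/2,\ell)$, and divide the level into groups of $g$ coefficients. For one group, let $\Pi^\perp$ project onto the orthogonal complement of $w_*$ and the vectors $w_k$ of the group. An interference test measures $\psi'$ with the $2g$ operators

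$$
E_{k,\pm}=\tfrac12(g^{-1/2}w_*\pm w_k)(g^{-1/2}w_*\pm w_k)^\top+\tfrac1{2g}\Pi^\perp ,
$$

which are positive and sum to $I$. For $m=2$ it is again a one-ancilla readout.

**Proposition 2 (Interference tests).** Suppose that $D\tilde\theta\le6$ and $gQ\ge D\ell$. Suppose also that $|a_*|\ge1/M$ and $\sum_ka_k^4\le M\theta^4/\ell$ for a known $M$. Then $5Q$ queries at depth at most $D$ estimate $\theta$, with probability at least $1-\delta$, to squared relative error at most

$$
C_{\delta,M}\Big(\frac1Q+\frac{\ell}{gQD\theta^2}+\frac{\ell^3}{(gQD\theta^2)^2}\Big).
$$

*Proof.* Take $q$ as in the first case of Proposition 1, and let $a_k',a_*'$ be the coefficients of $\psi'$. Define $U_k=\pm\sqrt g/\{2(1-\eta)\}$ if the report is $(k,\pm)$, and $U_k=0$ otherwise. The uniform noise cancels in the mean, and

$$
\mathbb EU_k=\mu_k:=a_*'a_k',\qquad \mathbb EU_k^2\le v_k:=2+g(a_k')^2 .
$$

At most one $U_k$ is nonzero in a run, so their covariance matrix is at most $\operatorname{diag}(v_k)$.

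Form two independent averages $\bar U,\bar U'\in\mathbb R^\ell$, each from $R=\lceil gQ/(D\ell)\rceil$ runs per group. This costs at most $4Q$ queries. Their inner product is unbiased for $\|\mu\|^2$, and

$$
\operatorname{Var}\langle\bar U,\bar U'\rangle\le\frac2R\sum_k\mu_k^2v_k+\frac1{R^2}\sum_kv_k^2\le C_M\Big(\frac{q^2\theta^2}R+\frac\ell{R^2}\Big).
$$

The last step uses $g\le\ell$, $q\theta\le1$ and $\sum_k(a_k')^4\le M(q\theta)^4/\ell$.

Now $\|\mu\|^2=a_*^2f(\theta)$, where $f(\theta)=\sin^2(2q\theta)/(4\cos^2\theta)$. On $\mathcal T$ we have $f\asymp q^2\theta^2$ and $f'\asymp q^2\theta$. Another $Q$ one-query tests of the projector onto $w_*$ estimate $a_*^2$ within $O_P(Q^{-1/2})$. Clip this estimate below at $M^{-2}$, divide by it, and invert $f$. Chebyshev's inequality gives the three stated terms. ∎

## 4 Estimating the Hurst Exponent

### 4.1 Calibration

Let $d_k=\langle w_k,X\rangle$ and $e_\ell(H)=\mathbb E\sum_kd_k^2$. The next lemma is the usual calculation for generalized quadratic variations [15], made uniform in the block length.

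**Lemma 3 (Level energies).** Uniformly in $\ell$, $n$ and $H\in\Theta$, we have $e_\ell\asymp\ell^{-2H}$ and $\partial_H\log e_\ell=-2\log\ell+O(1)$. Moreover,

$$
\sum_kd_k^2=e_\ell\{1+O_P(\ell^{-1/2})\},\qquad \sum_kd_k^4=O_P(\ell^{-4H-1}).
$$

*Proof.* Let $\rho$ be the convolution of $\delta_0-\delta_1-\delta_2+\delta_3$ with the uniform distribution on $\{1/b,2/b,\dots,1\}$. By self-similarity,

$$
\operatorname{Cov}(d_k,d_{k+j})=(4\ell)^{-2H-1}c_j,\qquad c_j=-\tfrac18\iint|4j+u-v|^{2H}\rho(du)\rho(dv).
$$

The measure $\rho$ lives on $[0,4]$, has total variation at most $4$, and annihilates affine functions. Hence $|\partial_Hc_0|\le C$, and Taylor's formula gives $|c_j|\le C(1+|j|)^{2H-4}$.

By the spectral representation of fBm, $c_0\ge c\int|\hat\rho(\omega)|^2|\omega|^{-2H-1}d\omega$. Since $|\hat\rho|\ge c$ on $[\frac12,1]$ for every $b$, we have $c_0\ge c$. The assertions now follow from Gaussian fourth moments and $\sum_jc_j^2\le C$. ∎

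Fix a power of two $\varrho$, depending only on $\Theta$, so large that $\partial_H\log(e_\ell/e_{\varrho\ell})\ge1$. The path norm cancels in the ratio of two shares. Thus estimates of the shares at levels $\ell$ and $\varrho\ell$ with relative error $O_P(\ell^{-1/2})$ give $H$ within $O_P(\ell^{-1/2})$. We call this the *two-level fit*.

### 4.2 Estimator

**Theorem 4 (Attainable error).** For every $\delta\in(0,1)$ and all $n,Q,D,m,\eta$ as in Section 2, there is a protocol such that

$$
\Pr_H\{|\widehat H-H|>C_\delta K_*(H)^{-1/2}\}\le\delta\qquad\text{for all }H\in\Theta .
$$

The same holds with $K_{\rm sh}$ in place of $K_*$ for a protocol that uses at most $\log_2n$ shares.

*Proof.* Write $K$ for $K_*$ or $K_{\rm sh}$, and let $N_0=\min(n,Q^{1/5})$. Then $N_0\le K(h)\le N_0^{10}$ for all $h\in\Theta$. The claim is trivial for bounded $N_0$, so we assume that $N_0$ is large in terms of $\delta$.

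It suffices to use $C_\delta Q$ queries. Indeed, replacing $Q$ by $Q'=\lfloor Q/C_\delta\rfloor$ and $D$ by $\min(D,Q')$ changes $K$ by a bounded factor. The protocol stops with an arbitrary answer if a step below is undefined or exceeds the budget.

*Pilot.* By (2), the variables $\|X\|$, $1/\|X\|$ and $1/|a_*|$ are $O_P(1)$. Let $\ell_0$ be the largest power of two not exceeding $N_0/(4\varrho)$. Make $Q$ one-query level tests at each of the levels $\ell_0$ and $\varrho\ell_0$. The relative errors of the two shares are $O_P(\ell_0^{2H}Q^{-1/2})=O_P(\ell_0^{-1/2})$. The two-level fit gives $\tilde H-H=O_P(\ell_0^{-1/2})$.

It follows from (1) that $\log\{K(\tilde H)/K(H)\}=O_P(\ell_0^{-1/2}\log\ell_0)$. Let $\ell$ be the largest power of two not exceeding $K(\tilde H)/(4\varrho)$. With probability tending to one as $N_0\to\infty$, it is one of three deterministic values of order $K(H)$. Lemma 3 therefore applies at $\ell$ and $\varrho\ell$ by a union bound.

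Multiplying the measured share at $\ell_0$ by $e_\ell(\tilde H)/e_{\ell_0}(\tilde H)$ predicts the share at $\ell$ with relative error $O_P(\ell_0^{-1/2}\log\ell_0)$. This supplies $\tilde\theta$. Outside an event of probability $\delta/4$, the pilot assumption of Section 3 holds, and for some $M=M_\delta$,

$$
M^{-1}\le\theta^2\ell^{2H}\le M,\qquad |a_*|\ge M^{-1},\qquad \sum_ka_k^4\le M\theta^4/\ell,\qquad \ell^{|\tilde H-H|}\le2 .
$$

*Final measurement.* Because $\ell\le K_0(\tilde H)$, we have $QD\ge c\ell^{2H+1}$. If $\ell\le K_1(\tilde H)$ or $D\tilde\theta>6$, apply Proposition 1. Its first term is at most $C_\delta/\ell$. Its second term is at most $C_\delta/\ell$ in the former case and is dominated by the first in the latter. For $K=K_{\rm sh}$ the former case always applies, so only level tests are used.

In the remaining case $\ell\le K_2(\tilde H)$ and $D\le C_\delta\ell^H$. Hence

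$$
gQD\ge c\ell^{2H+2},\qquad Q\ge c_\delta\ell,\qquad \frac{gQ}{D\ell}\ge c_\delta\ell\ge1 .
$$

Proposition 2 applies, and each of its terms is at most $C_\delta/\ell$.

Level $\varrho\ell$ is treated in the same way. Run both measurements with failure probability $\delta/8$ and apply the two-level fit. ∎

## 5 Lower Bounds for Adaptive Protocols

We need independent coordinates for the record, derivative bounds for a run, and an inequality that combines them.

### 5.1 Spectral Coordinates

Let $\gamma(j)=\frac12(|j+1|^{2h}-2|j|^{2h}+|j-1|^{2h})$ be the covariance of the increments at exponent $h$. Its circulant embedding [16] has eigenvalues

$$
\lambda_k(h)=\sum_{-n<j\le n}\gamma(j)\cos(\pi jk/n),\qquad -n<k\le n .
$$

They are known to be nonnegative [17, 18], and we need a quantitative form of those arguments. Write $\bar k=\max(|k|,1)$.

**Lemma 5 (Eigenvalues of the embedding).** On $\Theta$, the functions $(n/\bar k)^{1-2h}\lambda_k(h)$ lie in $[c,C]$ and have derivatives bounded by $C$.

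*Proof.* For $j\ge1$ and $0\le t<n$,

$$
\gamma(j)=h(2h-1)\int_{-1}^1(1-|u|)(j+u)^{2h-2}du,\qquad \sum_{|j|\le t}\gamma(j)=(t+1)^{2h}-t^{2h}. \tag{3}
$$

Also $\lambda_0=\frac12\{(n+1)^{2h}-(n-1)^{2h}\}$, which settles $k=0$. For $k\ge1$ put $\omega=\pi k/n$ and $s=\lfloor n/k\rfloor$. All sums over $j$ are restricted to $-n<j\le n$.

*Upper bound and derivative.* Let $h$ range over a small complex neighbourhood of $\Theta$, with real part $a$. By (3), $|\gamma(j)|\le Cj^{2a-2}$ and $|\gamma(j+1)-\gamma(j)|\le Cj^{2a-3}$. In the terms with $|j|<s$, replacing the cosine by $1$ causes an error of at most $C\omega^2s^{2a+1}$ and leaves a sum of size $O(s^{2a-1})$. Summation by parts bounds the other terms by $C\omega^{-1}s^{2a-2}$. Thus the normalized eigenvalue is bounded on the neighbourhood, and Cauchy's estimate bounds its derivative.

*Lower bound for $h\le\frac12$.* Here $-\gamma(j)$ is nonnegative and nonincreasing for $j\ge1$, and

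$$
\lambda_k=\lambda_0+\sum_{j\ne0}|\gamma(j)|(1-\cos j\omega).
$$

For $s<t\le n$, the average of $1-\cos j\omega$ over $|j|\le t$ is at least $\frac12$, because the cosine sum is at most $n/k<t$. Write $|\gamma(j)|$, $j\neq0$, as a nonnegative combination of indicators of the sets $\{|j|\le t\}$. This gives

$$
\lambda_k\ge\lambda_0+\tfrac12\sum_{|j|>s}|\gamma(j)|\ge\tfrac12\sum_{|j|\le s}\gamma(j)\ge cs^{2h-1}.
$$

*Lower bound for $h\ge\frac12$.* Write $\gamma(j)=\gamma(n)+\sum_{t=1}^n\nu_t(t-|j|)_+$. Here $\nu_t$ is the second difference of $\gamma$ at $t$ for $t<n$, and $\nu_n=\gamma(n-1)-\gamma(n)$. By (3), $\nu_t\ge c(2h-1)t^{2h-4}$ for $t\ge2$. The coefficient $\nu_1=\frac72-2\cdot4^h+\frac129^h$ decreases strictly to zero on $[\frac12,1]$, so $\nu_1\ge c$ for $h\le H_+$.

The triangle $(t-|j|)_+$ has transform $\sin^2(t\omega/2)/\sin^2(\omega/2)$. This is nonnegative, and it is at least $4t^2/\pi^2$ for $t\le s$. Therefore

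$$
\lambda_k\ge c\Big\{1+(2h-1)\sum_{t=2}^st^{2h-2}\Big\}\ge c's^{2h-1}.\qquad∎
$$

Fix $H\in\Theta$ and $K\ge1$, and consider $h\in\Theta$ with $|h-H|\le K^{-1/2}$, so that $K^h\asymp K^H$. Rescaling the record does not change the state. In the rest of this section we use

$$
X=K^{h-H}n^{-h-1/2}B .
$$

With $f_k$ the real orthonormal Fourier basis of $\mathbb Z_{2n}$, the increments can be realized as $\sum_k\sqrt{\lambda_k}\,\zeta_kf_k(t)$, where $\zeta$ is standard normal. For $k\ne0$,

$$
f_k(t)=\frac{\varphi_k(t)-\varphi_k(t-1)}{2\sin(\pi|k|/2n)}
$$

for orthonormal phase-shifted sinusoids $\varphi_k$. They satisfy $\varphi_k^2+\varphi_{-k}^2=1/n$ for $0<k<n$, and $\varphi_n^2=1/(2n)$. Summing the increments gives

$$
X_t=\sigma_0\zeta_0\frac{t+1}{n\sqrt{2n}}+\sum_{k\ne0}\sigma_k\zeta_k\{\varphi_k(t)-\varphi_k(-1)\},\qquad 0\le t<n. \tag{4}
$$

We abbreviate this as $X=T\zeta$. Only the scalars $\sigma_k$ depend on $h$, and by Lemma 5,

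$$
\sigma_k\asymp\bar k^{-h-1/2},\qquad \beta_k:=\partial_h\log\sigma_k=\log(K/\bar k)+O(1). \tag{5}
$$

### 5.2 A Single Run

For the lower bound we may choose the preparation. Take

$$
\mathcal A=-i\Big(I-\frac{\chi\chi^\dagger}{1+i\psi_0}\Big),\qquad \chi=|0\rangle-i\psi . \tag{6}
$$

Since $\|\chi\|^2=2=2\operatorname{Re}(1+i\psi_0)$, this matrix is unitary, and it maps $|0\rangle$ to $\psi$. Its first two derivatives in $\psi$ are bounded independently of $n$.

The normalization of $X$ is singular at zero, so we modify the experiment there. By (2), we can fix $r_0>0$ with $\Pr_h(\|X\|<r_0)\le1/12$. Let $\alpha$ be a smooth function that vanishes on $[0,r_0/2]$ and equals $\pi/2$ on $[r_0,\infty)$. If $\Psi_0(\psi)$ is the final state of a run, purified if necessary, put

$$
\Psi(x)=\sin\alpha(\|x\|)\,\Psi_0(x/\|x\|)\ \oplus\ \cos\alpha(\|x\|),
$$

and let the added direction give a uniform report. The report probabilities are then $p_y(x)=\langle\Psi(x),E_y\Psi(x)\rangle\ge1/\kappa$, for a measurement $(E_y)$ that includes the noise. They are smooth on $\mathbb R^n$ and are unchanged for $\|x\|\ge r_0$.

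**Lemma 6 (Derivatives of a run).** For a run with $q$ queries, let $F(x)=\sum_y\nabla p_y\nabla p_y^\top/p_y$.

(a) $F(x)\preceq Cq^2I$ and $\operatorname{rank}F(x)\le m$. In a share protocol, the range of $F(x)$ lies in the span of $x,A_1x,\dots,A_rx$.

(b) $F(x)\preceq2F(x')+C\kappa q^4\|x-x'\|^2I$ for all $x,x'$.

(c) If $y$ is drawn from $p(x)$, the matrix $Z=-\nabla^2\log p_y(x)-F(x)$ satisfies $\mathbb EZ=0$, $\|Z\|\le C\kappa q^2$ and $\mathbb EZ^2\preceq C\kappa q^4I$.

*Proof.* For unit vectors $u,v$, the product rule gives $\|\partial_u\Psi\|\le Cq$ and $\|\partial_u\partial_v\Psi\|\le Cq^2$. By Cauchy–Schwarz, $(\partial_up_y)^2\le4p_y\langle\partial_u\Psi,E_y\partial_u\Psi\rangle$, and $\sum_y|\langle a,E_yb\rangle|\le\|a\|\|b\|$ for all vectors $a,b$. Consequently

$$
\sum_y\frac{|\partial_up_y\,\partial_vp_y|}{p_y}+\sum_y|\partial_u\partial_vp_y|\le Cq^2 . \tag{7}
$$

This proves the bound in (a). The statements about rank and range follow from the definition of $F$ and the chain rule.

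For (b), note that $u^\top Fu=\|\partial_u(2\sqrt{p})\|^2$ and

$$
\partial_u\partial_v(2\sqrt{p_y})=p_y^{-1/2}\Big(\partial_u\partial_vp_y-\frac{\partial_up_y\,\partial_vp_y}{2p_y}\Big).
$$

By (7), this vector has Euclidean norm at most $C\sqrt\kappa\,q^2$. Integrate along the segment from $x'$ to $x$.

For (c), let $N_y=p_y\nabla^2\log p_y$, so that $\sum_yN_y=-F$ and $\mathbb EZ=0$. By (7), $\|\sum_y\pm N_y\|\le Cq^2$ for every choice of signs. Squaring and averaging over the signs gives $\sum_yN_y^2\preceq Cq^4I$. Hence $\|Z\|\le C\kappa q^2$ and $\mathbb EZ^2\preceq\sum_yN_y^2/p_y\preceq C\kappa q^4I$. ∎

Part (a) limits the trace of the Fisher information by the number of outcomes, as in bounds for communication-constrained estimation [19].

### 5.3 Information about a Gaussian Scale

Let $\zeta$ be a standard normal vector. Let $Y$ take finitely many values, with a smooth positive likelihood $\Lambda(Y\mid\zeta)$ whose logarithm has bounded first and second derivatives. For a symmetric matrix $L$, define

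$$
\mathcal I(L)=\mathbb E\big[\{\mathbb E(\zeta^\top L\zeta-\operatorname{tr}L\mid Y)\}^2\big].
$$

This is the Fisher information in $Y$ for a change of the covariance of $\zeta$ in the direction $2L$. Its square root is a seminorm in $L$.

**Lemma 7 (Adaptive scale inequality).** Let $S=\nabla_\zeta\log\Lambda$ and $\mathcal J=-\nabla_\zeta^2\log\Lambda$. Let $G=G(Y)$ be any positive semidefinite matrix, and put

$$
\Gamma=(I+G)^{-1},\qquad z=L\zeta,\qquad u=\Gamma z,\qquad V=z^\top(I-\Gamma)z .
$$

Then

$$
\mathcal I(L)\le3\,\mathbb EV+\mathbb E\,u^\top(\mathcal J-G)u,\qquad \mathbb EV\le2\,\mathbb E\operatorname{tr}(LGL)+\mathbb E\|LS\|^2 .
$$

*Proof.* Let $\pi$ be the joint density of $(\zeta,Y)$. Set $\xi=\zeta^\top L\zeta-\operatorname{tr}L$ and $\tau=-\operatorname{div}u-u^\top\nabla\log\pi$, with derivatives taken at fixed $Y$. Integration by parts gives $\mathbb E(f\tau)=\mathbb E(u^\top\nabla f)$ whenever $f(\zeta,Y)$ and its gradient grow at most polynomially.

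Taking $f$ to be a function of $Y$ shows that $\mathbb E(\tau\mid Y)=0$. Taking $f=\xi$ gives $\mathbb E(\xi\tau)=2\,\mathbb Ez^\top\Gamma z$. Taking $f=\tau$ and integrating by parts once more gives

$$
\mathbb E\tau^2=\mathbb E\operatorname{tr}\{(\Gamma L)^2\}+\mathbb E\,u^\top(I+\mathcal J)u\le\operatorname{tr}L^2+\mathbb Ez^\top\Gamma z+\mathbb E\,u^\top(\mathcal J-G)u .
$$

Now $\mathcal I(L)\le\mathbb E(\xi-\tau)^2$. Since $\mathbb E\xi^2=2\operatorname{tr}L^2$ and $\operatorname{tr}L^2=\mathbb E\|z\|^2$, expanding the square proves the first inequality.

For the second, let $A=L(I-\Gamma)L$. It satisfies $0\preceq A\preceq L^2$ and $A\preceq LGL$. Gaussian integration by parts at fixed $Y$ gives

$$
\mathbb EV=\mathbb E\operatorname{tr}A+\mathbb E\zeta^\top AS\le\mathbb E\operatorname{tr}(LGL)+\tfrac12\mathbb EV+\tfrac12\mathbb E\|LS\|^2 .\qquad∎
$$

The matrix $G$ may depend on the whole transcript. It only has to dominate the observed information $\mathcal J$ with high probability.

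### 5.4 The Minimax Bound

**Theorem 8 (Lower bounds).** Let $H\in\Theta$, and let the preparation be (6).

(a) Take any protocol and any $K\ge K_*(H)$, and put $\epsilon=cK^{-1/2}$. There is $h\in\Theta$ with $|h-H|\le2\epsilon$ such that $\Pr_h(|\widehat H-h|\ge\epsilon)\ge\frac13$.

(b) For a protocol that uses $r\ge1$ shares, the same holds for any $K\ge K_{\rm sh}(H)$, with $\epsilon=c\{K+r\log^2(2K)\}^{-1/2}$.

*Proof.* Condition on the random seed and work in the modified experiment of Section 5.2. Let $Y$ be the transcript, padded to $Q$ runs by runs without queries. The number of queries $q_t$ and the matrix function $F_t$ of run $t$ are determined by the earlier reports. Always $\sum_tq_t^2\le QD$ and $\sum_tq_t^4\le QD^3$.

The independent variables $\sigma_k\zeta_k$ in (4) have score $\sum_k\beta_k(\zeta_k^2-1)$. The Fisher information of $Y$ about $h$ is therefore $\mathcal I(\operatorname{diag}\beta)$. We bound it uniformly over $h\in\Theta$ with $|h-H|\le K^{-1/2}$.

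*Low and very high frequencies.* For every symmetric $L$,

$$
\mathcal I(L)\le2\|L\|_F^2,\qquad \mathcal I(L)\le CQD\,\|TL\|_F^2 . \tag{8}
$$

The first bound is Jensen's inequality. For the second, integration by parts replaces $\zeta^\top L\zeta-\operatorname{tr}L$ by $(L\zeta)^\top S$ inside the conditional expectation. Given $\zeta$, this is a sum of martingale differences with conditional variances $(TL\zeta)^\top F_t(X)(TL\zeta)$, and Lemma 6(a) applies. Dividing the score between these two bounds is the extended-convexity argument used in [4].

By (5), the coordinates $|k|\le K$ contribute at most $CK$ through the first bound. If $K\ge n$, there are no others. If $QD\le K^{2H+1}$, the others contribute at most $CQDK^{-2H}\le CK$ through the second bound. We may therefore assume that $K<\min(n,K_0)$. Then

$$
QD\ge K^{2H+1},\qquad \kappa QD^3\le K^{4H+1},\qquad\text{and in part (a)}\quad mQD\le K^{2H+2}. \tag{9}
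$$

In particular $\kappa QD\le K^5$. Put $K^\sharp=K^{3/H_-}$. By the second bound in (8), the coordinates $|k|>K^\sharp$ contribute at most $CK^{5}K^{-6}\log^2(2K)\le C$.

*Removing the starting point.* It remains to treat the restriction $L_0$ of $\operatorname{diag}\beta$ to $K<|k|\le K^\sharp$, which we may assume is a nonempty range. On these coordinates $T=T_0-\mathbf 1v^\top$, where $T_0$ has columns $\sigma_k\varphi_k$ restricted to $[0,n)$ and $v_k=\sigma_k\varphi_k(-1)$. Orthonormality and (5) give

$$
\|T_0\|^2+\|T_0L_0\|^2\le CK^{-2H-1},\qquad \|T_0\|_F^2+\|T_0L_0\|_F^2\le CK^{-2H}.
$$

Also $\|L_0v\|\le C\|v\|$. Indeed, the squared ratio of these norms is an average of $\beta_k^2$, with weights of order $k^{-2h-1}$, over an interval of integers beginning just above $K$.

Let $W$ be the orthogonal complement of $v$ within these coordinates, and let $L$ be the compression of $L_0$ to $W$. The difference $L_0-L$ has rank at most two and norm at most $C\log(2K)$, so it contributes at most $CK$ by (8). With $P=T|_W=T_0|_W$, the preceding bounds give

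$$
\|P\|^2+\|PL\|^2\le CK^{-2H-1},\qquad \|P\|_F^2+\|PL\|_F^2\le CK^{-2H}. \tag{10}
$$

Moreover $\|L\|\le C\log(2K)$ and $d=\dim W\le2K^\sharp$.

Revealing the component of $\zeta$ orthogonal to $W$ can only increase $\mathcal I(L)$. We condition on that component and write $X=x_0+P\zeta$, where $\zeta$ is now standard normal in $W$. The bounds below are uniform in $x_0$.

*Dominating the observed information.* We have

$$
\mathcal J=P^\top\Big\{\sum_tF_t(X)+\mathcal M\Big\}P,
$$

where $\mathcal M$ is the sum of the matrices $Z_t$ of Lemma 6(c), compressed to the range of $P$. Given $\zeta$, it is the final value of a matrix martingale. By (9), its increments are bounded by $C\kappa D^2\le CK^{2H}$ and its predictable quadratic variation by $CK^{4H+1}$.

We use the matrix Freedman inequality [20, Theorem 1.2]. It states that a symmetric martingale in dimension $d$ that starts at zero, with increments of norm at most $b$ and predictable quadratic variation of norm at most $s^2$, satisfies

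$$
\Pr(\lambda_{\max}\ge t)\le d\exp\Big\{-\frac{t^2}{2s^2+2bt/3}\Big\}.
$$

Thus $\mathcal M\preceq K^{2H+1}I$, except with probability $de^{-cK}$.

By Gaussian concentration and (10), $\|P\zeta\|\le\|P\|_F+\sqrt K\|P\|\le CK^{-H}$, except with probability $e^{-K/2}$. On this event, Lemma 6(b) and (9) give

$$
\sum_tF_t(X)\preceq2\sum_tF_t(x_0)+CK^{2H+1}I .
$$

Hence, for a large constant $C_1$ and except with probability $(d+1)e^{-cK}$,

$$
\mathcal J\preceq G:=G_1+G_2,\qquad G_1=2\sum_tP^\top F_t(x_0)P,\qquad G_2=C_1K^{2H+1}P^\top P .
$$

Because $F_t$ is evaluated at $x_0$, the matrix $G$ is a function of the transcript, and Lemma 7 applies.

On the exceptional event we use the crude bound

$$
u^\top(\mathcal J-G)u\le\|\mathcal J\|\,\|L\|^2\|\zeta\|^2\le CK^5\log^2(2K)\|\zeta\|^2 .
$$

Since $d$ is polynomial in $K$, Cauchy–Schwarz shows that this event contributes at most $C$. Therefore $\mathcal I(L)\le3\,\mathbb EV+C$.

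*Arbitrary protocols.* For every $x$, Lemma 6(a), (9) and (10) give

$$
\sum_t\operatorname{tr}\{LP^\top F_t(x)PL\}\le CmQD\,\|PL\|^2\le CK .
$$

At $x=x_0$ this bounds $\operatorname{tr}(LG_1L)$. At $x=X$ it bounds $\mathbb E\|LS\|^2$, because the scores of the runs are martingale differences. Finally, $\operatorname{tr}(LG_2L)=C_1K^{2H+1}\|PL\|_F^2\le CK$. The second inequality of Lemma 7 yields $\mathbb EV\le CK$.

*Share protocols.* The range of $G_1$ lies in $P^\top\operatorname{span}\{x_0,A_1x_0,\dots,A_rx_0\}$. The projector $\Pi$ onto this space has rank at most $r+1$ and does not depend on $Y$ or $\zeta$. Take $w=\Pi z$ in the identity

$$
V=\min_w\{\|w\|^2+(z-w)^\top G(z-w)\}.
$$

The term in $G_1$ vanishes, and $\|G_2\|\le C$. Thus $V\le C\|\Pi z\|^2+2z^\top G_2z$, and $\mathbb EV\le C\{r\log^2(2K)+K\}$.

*Two points.* We have bounded the Fisher information by $CK$ in part (a) and by $C\{K+r\log^2(2K)\}$ in part (b). For small $c$ there is $H'\in\Theta$ with $|H'-H|=2\epsilon\le K^{-1/2}$. The total variation distance between the two transcript laws is at most $\frac12|H'-H|$ times the square root of the information bound. This is at most $1/6$ when $c$ is small.

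Undoing the modification adds at most $2/12$, so the distance in the original experiment is at most $1/3$. The events $\{|\widehat H-H|<\epsilon\}$ and $\{|\widehat H-H'|<\epsilon\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$. ∎

### 5.5 Cost

Fix $H\in\Theta$, and consider a sequence of problems with $K\to\infty$ and $K\le n$. Call the accuracy $K^{-1/2}$ *attainable* if, for every $\delta$, there are protocols whose error is $O(K^{-1/2})$ with probability at least $1-\delta$, uniformly over $h\in\Theta$ with $|h-H|\le K^{-1/4}$.

**Corollary 9 (Query budgets).** The accuracy $K^{-1/2}$ is attainable if and only if

$$
QD\ \gtrsim\ K^{2H+1}\Big\{1+\frac1m\min\Big(K,\ \frac{\eta K^{2H}}{D^2}\Big)\Big\}.
$$

For protocols that use $r$ shares, where $r\ge\log_2n$ and $r\log^2K=o(K)$, the condition is

$$
QD\ \gtrsim\ K^{2H+1}\Big\{1+\frac{\eta K^{2H}}{mD^2}\Big\}.
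$$

*Proof.* By (1), the conditions say that $K_*(H)\gtrsim K$ and $K_{\rm sh}(H)\gtrsim K$. They persist on the stated neighbourhood because $K^h\asymp K^H$ there, so Theorem 4 gives sufficiency. If $K_*/K\to0$ along a subsequence, apply Theorem 8(a) with $\max(K_*,\sqrt K)$ in place of $K$. The argument for shares is the same, using part (b). ∎

Table 1 records the case $K=n$, which is the accuracy targeted in [1].

| Protocols | Readout | Order of $Q$ | $H=0.5$ | $H=0.9$ |
|---|---|---|---|---|
| Level tests of [1], $D=1$ | ideal | $n^{2H+1}$ | $n^{2}$ | $n^{2.8}$ |
| $O(\log n)$ shares, $D=1$ | fixed $m,\eta$ | $n^{4H+1}$ | $n^{3}$ | $n^{4.6}$ |
| Arbitrary, $D=1$ | fixed $m,\eta$ | $n^{\min(4H+1,\,2H+2)}$ | $n^{3}$ | $n^{3.8}$ |
| Arbitrary, $D=Q$ | fixed $m,\eta$ | $n^{H+1/2}$ | $n$ | $n^{1.4}$ |

*Table 1. Queries for root-$n$ accuracy. The first row is the upper bound of [1]. The other rows are necessary and sufficient.*

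## 6 Discussion

The two budgets of [1] respond differently to readout error. With a fixed number of qubits read, no choice of filter, estimator or adaptive measurement preserves the sampling exponent $2H+1$. The coherent exponent $H+\frac12$ is preserved and cannot be lowered. Corollary 9 covers the cases between them: at accuracy $K^{-1/2}$, the restricted readout costs only a constant factor exactly when $D\gtrsim\sqrt{\eta/m}\,K^H$ or $m\gtrsim K$. For one-query circuits with fixed $m$ and $\eta$, and $H>\frac12$, measuring signed coefficients saves a factor $n^{2H-1}$ over measuring level shares at root-$n$ accuracy.

The proof of Theorem 8 uses only the number of outcomes and the lower bound $1/\kappa$ on their probabilities. It therefore also covers $b$ qubits misread independently with fixed probability $\eta_0\in(0,\frac14]$, with $m=2^b$ and $\kappa=\eta_0^{-b}$. For fixed $b$ the exponents are those of Table 1, since Theorem 4 can use a single qubit. This includes the six-qubit direct readout of [1].

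The restriction on the readout is essential, because redundant readout suppresses measurement noise [2, 3]. Copying the ancilla to $O(\log Q)$ qubits and taking a majority makes $\eta\le1/Q$, and then $K_1\ge K_0$. Reading $o(\log Q)$ qubits changes $K_1$ and $K_2$ only by factors $Q^{o(1)}$.

All results are up to constants and assume ideal gates, and the upper bounds assume a known error probability. We have not determined sharp constants or the record lengths at which interference tests overtake level tests in practice.

## References

1. B. Vidakovic. Hurst exponent estimation with quantum wavelets. arXiv:2611.24882, 2026.
2. Y. L. Len, T. Gefen, A. Retzker and J. Kołodyński. Quantum metrology with imperfect measurements. *Nature Communications* 13, 2022.
3. S. Zhou, S. Michalakis and T. Gefen. Optimal protocols for quantum metrology with noisy measurements. *PRX Quantum* 4, 2023; arXiv:2210.11393.
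4. S. Ng, S. Z. Ang, T. A. Wheatley, H. Yonezawa, A. Furusawa, E. H. Huntington and M. Tsang. Spectrum analysis with quantum dynamical systems. *Physical Review A* 93, 2016; arXiv:1603.02137.
5. Y. L. Len, C. Datta, M. Parniak and K. Banaszek. Resolution limits of spatial mode demultiplexing with noisy detection. *International Journal of Quantum Information* 18, 2020.
6. C. Lupo. Subwavelength quantum imaging with noisy detectors. *Physical Review A* 101, 2020.
7. Y. Liu and J. Acharya. Quantum state testing with restricted measurements. arXiv:2408.17439, 2024.
8. J. Erle and B. Koczor. Optimal and practical amplitude estimation at any depth. arXiv:2608.24434, 2026.
9. A. Ambainis, A. Gilyén and M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.
10. A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. *Annals of Statistics* 35, 2007.
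11. C. Butucea, A. Rohde and L. Steinberger. Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics* 51, 2023; arXiv:2003.04773.
12. J. Lee and C. Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248, 2026.
13. G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.
14. D. Grinko, J. Gacon, C. Zoufal and S. Woerner. Iterative quantum amplitude estimation. *npj Quantum Information* 7, 2021.
15. J. Istas and G. Lang. Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Annales de l'Institut Henri Poincaré B* 33, 1997.
16. R. B. Davies and D. S. Harte. Tests for Hurst effect. *Biometrika* 74, 1987.
17. C. R. Dietrich and G. N. Newsam. Fast and exact simulation of stationary Gaussian processes through circulant embedding of the covariance matrix. *SIAM Journal on Scientific Computing* 18, 1997.
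18. P. F. Craigmile. Simulating a class of stationary Gaussian processes using the Davies–Harte algorithm, with application to long memory processes. *Journal of Time Series Analysis* 24, 2003.
19. L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21, 2020.
20. J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16, 2011.
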